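\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}

\begin{document}

\title{Optimal Size of Stochastic Flow Networks with Unbiased Splitters: A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a stochastic flow network, a token moves at random from splitter to splitter, possibly around cycles, and stops when it meets an output. Zhou, Chen and Bruck proved that the probabilities realizable with $n$ unbiased two-way splitters are exactly the fractions $\frac{a}{b}\in[0,1]$ with $1\leq b\leq 2^n$. The harder half of this theorem is the bound on $b$, which earlier proofs derive from determinant inequalities or spanning-forest formulas. In this paper, we give a short, self-contained proof of the whole theorem that uses no linear algebra. If a network realizes $p$, then each of $0,p,2p,\ldots$ is, modulo $1$, the sum of a subset of one fixed set of at most $n$ numbers. The pigeonhole principle then shows both that $p$ is rational and that its denominator is at most $2^n$. For the other half we keep the original construction and verify it without a case distinction.
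\end{abstract}

\section{Introduction}

Turning one source of randomness into another is a classical problem. Von Neumann \cite{Neumann1951} obtained fair bits from a coin of unknown bias, and Knuth and Yao \cite{Knuth1976} determined how to sample a given distribution with the fewest fair tosses on average. Zhou, Chen and Bruck \cite{Zhou2012} measured the size of the sampling device instead. Their device, a stochastic flow network, is built from $\frac12$-splitters, each of which forwards a token along one of two edges with equal probability. Their main result \cite[Theorem 2]{Zhou2012} says that $n$ such splitters realize every probability $\frac ab$ with $b\leq 2^n$, and no other.

The first half of this result is an inductive construction with one feedback connection. Most of the work goes into the second half, the bound on the denominator. In \cite{Zhou2012}, the output probability is expressed through $(I-Q)^{-1}$, where $Q$ is the transition matrix among the splitters. An appendix then establishes $0\leq\det(I-Q)\leq 1$ by an induction that distinguishes seven patterns for a column.

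The bound has since been proved in other settings. Auger, Badin de Montjoye and Strozecki \cite{Auger2021} obtained it for simple stochastic games from the matrix-tree theorem. Skomra \cite[Theorem 1.3]{Skomra2021} obtained it for Markov chains from the Markov chain tree formula, of which it is a quick consequence. Wang \cite[Theorems 11 and 18]{Wang2022} proved counterparts of both halves for mediated sets, a notion due to Reznick \cite{Reznick1989}. His bound combines Cramer's rule, an eigenvalue argument and a quoted determinant inequality for M-matrices. His construction, whose core he attributes to Morenko et al.\ \cite{Morenko2013}, has the same halving step as \cite{Zhou2012}.

Our proof of the bound rests on one exchange: if $2x=y+z$, then two copies of $x$ in a sum can be replaced by $y$ and $z$. The ideas behind it have been used before. The exchange is the move of Engel's probabilistic abacus \cite{Engel1976}, which computes absorption probabilities by moving chips until a configuration repeats. This is the closest antecedent; its analysis in \cite{Snell2009} identifies the answer through $(I-Q)^{-1}$ and does not state a denominator bound. Sums that such moves preserve modulo $1$ are the toppling invariants of sandpiles \cite{Dhar1995}, and Holroyd and Propp \cite{Holroyd2009} use a related quantity for rotor walks. Choosing a sum that is extremal for a strictly convex function is a device of Eisenbrand and Shmonin \cite{Eisenbrand2006}, and Goemans and Rothvo\ss\ \cite[Lemma 9]{Goemans2013} use the same exchange to remove repeated summands. To our knowledge, these ideas have not previously been combined into a proof of the bound.

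This paper contributes the following.
\begin{enumerate}
\item \emph{A pigeonhole proof of the denominator bound.} It needs only the averaging rule at a splitter and an inequality between squares. No matrix appears, no chip-moving process has to be analyzed, and no earlier result is invoked.
\item \emph{A shorter verification of the construction.} The construction is that of \cite{Zhou2012}. We only remove the enumeration of base cases and the case distinction in the inductive step.
\item \emph{The same proof for distributions.} For any number of outputs and splitters with rational probabilities, it recovers the common-denominator bound of \cite{Skomra2021}.
\end{enumerate}

Section \ref{section_preliminary} fixes the model. Section \ref{section_main} contains the complete proof of the theorem, followed by an example. Section \ref{section_distributions} treats distributions, and Section \ref{section_conclusion} compares the proofs.

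\section{Preliminaries}
\label{section_preliminary}

This section describes the networks and the one property of them that the bound uses.

\subsection{Stochastic Flow Networks}

A \emph{network} is a finite directed graph whose nodes are \emph{splitters} and \emph{outputs}, with one node marked as the \emph{starting point}. The outputs are labeled $0,1,\ldots$ and have no outgoing edges. A $\frac12$-splitter has two outgoing edges, and at each visit a token takes one of them according to a fresh fair coin. Parallel edges and self-loops are allowed. The network \emph{realizes} $p$ if a token placed at the starting point reaches output $0$ with probability $p$.

As in \cite{Zhou2012}, we need not use every available splitter, so ``$n$ splitters'' and ``at most $n$ splitters'' are interchangeable. We do not assume that a token reaches an output with probability $1$, although it does in the networks we construct.

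\subsection{Values}

The \emph{value} of a node is the probability that a token placed there reaches output $0$. Thus output $0$ has value $1$, the other outputs have value $0$, and the starting point has value $p$. If a $\frac12$-splitter has value $x$ and its edges lead to nodes of values $y$ and $z$, then conditioning on the first step gives
\begin{equation}
2x=y+z. \label{eq_average}
\end{equation}

\section{Optimal-Sized Networks with Feedback}
\label{section_main}

We now prove the theorem of Zhou, Chen and Bruck.

\begin{Theorem}\label{theorem_main}
Let $n\geq 0$. A number $p$ can be realized by a network with $n$ $\frac12$-splitters if and only if $p=\frac ab$ for integers $0\leq a\leq b$ with $1\leq b\leq 2^n$.
\end{Theorem}

\begin{IEEEproof}
a) \emph{Every such fraction is realized.} We claim that for nonnegative integers with $r+s+t=2^n$, some loop-free network with $n$ splitters divides its tokens among three outputs in the ratio $r:s:t$.

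For $n=0$, start at the output of weight $1$. For $n\geq1$, two of the three numbers have the same parity; order the outputs so that these are $s\geq t$. Then $\frac r2,\frac{s-t}{2},t$ are nonnegative integers with sum $2^{n-1}$, so by induction $n-1$ splitters give the ratio
$$r:(s-t):2t.$$
Turn the third output into a splitter with one edge to the second output and one to a new third output. The ratio becomes $r:s:t$, as claimed.

Now take the ratio $a:(b-a):(2^n-b)$ at outputs $0,1,2$. Since $b\geq1$, output $2$ is not the starting point. Redirect the edges entering it to the starting point. A token then makes independent passes until one ends at output $0$ or $1$, so it reaches output $0$ with probability $\frac ab$.

\smallskip
b) \emph{Nothing else is realized.} Suppose a network with $n$ splitters realizes $p$, and let $S$ be the set of values of its nodes. At most $n$ members of $S$ are non-integers.

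Each non-integer $x\in S$ satisfies $2x=y+z$ for some $y\neq z$ in $S$. Indeed, since $x>0$, there is a path from a node of value $x$ to output $0$, whose value is $1\neq x$. Apply (\ref{eq_average}) at the last node of value $x$ on this path.

For each $k=0,1,\ldots,2^n$, write $kp$ as a sum of $k$ members of $S$, repetitions allowed, so that the sum of their squares is as large as possible. (There are finitely many ways to write it, and $p+\cdots+p$ is one.) No non-integer $x$ occurs twice, because replacing $x,x$ by $y,z$ would keep the sum and increase the sum of squares by
$$y^2+z^2-2x^2=\tfrac12(y-z)^2>0.$$
Hence $kp$ is an integer plus the sum of a \emph{subset} of the non-integers in $S$.

There are $2^n+1$ choices of $k$ and at most $2^n$ subsets, so some $k<l$ share a subset. Then $b=l-k$ lies between $1$ and $2^n$, and $a=bp$ is an integer with $0\leq a\leq b$.
\end{IEEEproof}

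\medskip
As an example, take $p=\frac25$ and $n=3$. Starting from the ratio $2:3:3$, part a) produces three splitters
$$A\to\{B,C\},\quad B\to\{C,\textrm{output }0\},\quad C\to\{A,\textrm{output }1\},$$
with starting point $A$. Their values are $\frac25,\frac35,\frac15$. The sums chosen in part b) for $k=1,\ldots,5$ are
\begin{align*}
p&=\tfrac25,\\
2p&=\tfrac15+\tfrac35,\\
3p&=0+\tfrac15+1,\\
4p&=0+0+\tfrac35+1,\\
5p&=0+0+0+1+1.
\end{align*}
The empty subset occurs at $k=0$ and again at $k=5$, which exhibits the denominator $5$.

\section{Denominators of Rational Distributions}
\label{section_distributions}

The tree formula yields more than Theorem \ref{theorem_main} requires, namely one denominator that serves all outputs and all starting points \cite[Theorem 1.3]{Skomra2021}. In this section we show that the argument of part b) does so too. We let splitter $i$ have $d_i$ equally likely outgoing edges. Since edges may be parallel, this covers every splitter with rational probabilities.

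\begin{Theorem}\label{theorem_distribution}
Consider a network with $m$ outputs and $n$ splitters, where splitter $i$ has $d_i\geq1$ equally likely outgoing edges. There is a positive integer $b\leq d_1d_2\cdots d_n$ such that the probability of reaching any given output from any given node is an integer multiple of $\frac1b$.
\end{Theorem}

\begin{IEEEproof}
Let the value of a node now be the vector in $\mathbb{R}^m$ of its probabilities of reaching the $m$ outputs. The values of the outputs lie in $\mathbb{Z}^m$.

A value $x\notin\mathbb{Z}^m$ is nonzero, so some path leads from a node of value $x$ to an output. The last node of value $x$ on it is a splitter $i(x)$. With $d=d_{i(x)}$, the values $y_1,\ldots,y_d$ at the ends of its edges have sum $dx$ and are not all equal to $x$. Therefore
$$\sum_{j=1}^d\|y_j\|^2-d\|x\|^2=\sum_{j=1}^d\|y_j-x\|^2>0.$$

Let $G\subseteq\mathbb{R}^m/\mathbb{Z}^m$ consist of the residues of all finite sums of values. Rewrite any sum of $k$ values as a sum of $k$ values with the largest total squared length. By the inequality above, each $x\notin\mathbb{Z}^m$ then occurs fewer than $d_{i(x)}$ times. These multiplicities determine the residue, and different values $x$ have different splitters $i(x)$. So $|G|\leq d_1d_2\cdots d_n$.

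Being finite, nonempty and closed under addition, $G$ is a group. With $b=|G|$, Lagrange's theorem gives $bx\in\mathbb{Z}^m$ for every value $x$.
\end{IEEEproof}

\medskip
In particular, a distribution whose probabilities have least common denominator $b$ needs at least $\lceil\log_2 b\rceil$ $\frac12$-splitters. For two outputs, Theorem \ref{theorem_main} shows that this many suffice.

\section{Concluding Remarks}
\label{section_conclusion}

\begin{table*}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
 & Why $p$ is rational & Why its denominator is at most $2^n$\\
\hline
Zhou, Chen and Bruck \cite{Zhou2012} & Cofactor formula for $(I-Q)^{-1}$ & Determinant induction with seven cases\\
\hline
Auger et al.\ \cite{Auger2021}, Skomra \cite{Skomra2021} & Matrix-tree theorem or Markov chain tree formula & Counting the forests in that formula\\
\hline
Wang \cite{Wang2022} & Eigenvalue argument and Cramer's rule & Determinant inequality for M-matrices\\
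\hline
This paper & \multicolumn{2}{c|}{Two of $0,p,\ldots,2^np$ are the same subset sum modulo $1$}\\
\hline
\end{tabular}
\caption{What each proof of the denominator bound relies on.}
\label{table_comparison}
\end{table*}

We have characterized the probabilities realizable with $n$ unbiased splitters using one induction, one extremal choice and the pigeonhole principle. Table \ref{table_comparison} sets the denominator bound beside its earlier proofs. Each of those first obtains a formula for $p$ and then estimates the denominator in the formula.

The estimate can be shortened by standard means. For instance, when $Q$ has spectral radius below $1$, the identity $\log\det(I-Q)=-\sum_{k\geq1}\mathrm{tr}(Q^k)/k$ gives $\det(I-Q)\leq1$. Even that route must discard the splitters that cannot reach an output, bound the spectral radius, justify the identity and apply Cramer's rule. The proof given here needs none of these steps because it never solves for $p$. It also explains the number $2^n$ directly: each splitter's value is either present in the extremal sum or absent from it.

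\end{document}
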